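# The mean payoff exists for zero-sum differential games on the torus with semialgebraic simple motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum differential games on a torus of any dimension whose velocity depends on the actions but not on the state. No controllability is assumed, so the mean payoff may depend on the initial state. We show that if the action sets and the velocity are semialgebraic, then for every continuous reward the normalized discounted and finite horizon values converge uniformly to the same limit. This follows from a vanishing discount theorem for periodic Hamilton–Jacobi equations with a semialgebraic Hamiltonian, which need be neither convex nor coercive. With algebraic coefficients and Lipschitz dependence on the state, the discounted values converge at a rate $(\log 1/\lambda)^{-c}$.

*2020 Mathematics Subject Classification:* 91A23; 49L25; 35B40; 14P10.

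## 1. Introduction

**The mean payoff problem for games with simple motions.** Two players choose actions $a\in\mathsf A$ and $b\in\mathsf B$. The state moves in $\mathbb T^d$ by $\dot x=f(a,b)$, and the first player pays $r(x,a,b)$ per unit of time. The Hamiltonian is
$$H(x,p)=\min_{a\in\mathsf A}\max_{b\in\mathsf B}\big(f(a,b)\cdot p+r(x,a,b)\big).\tag{1}$$
The normalized discounted value $v_\lambda$ is the viscosity solution of
$$v_\lambda=H(x,Dv_\lambda/\lambda),\tag{2}$$
and the value $U(t,\cdot)$ in horizon $t$ solves $U_t=H(x,DU)$ with $U(0,\cdot)=0$. The *mean payoff* is the common limit $\eta$ of $v_\lambda$ and $U(t,\cdot)/t$, if it exists.

For finite stochastic games with perfect information, it exists by Kohlberg's theorem on invariant half-lines [Ko]. Akian, Cochet-Terrasson, Detournay and Gaubert [ACDG] compute it by policy iteration, without irreducibility assumptions. They also write a pair of Isaacs equations for the mean payoff and the bias of a pursuit game with simple motions, and solve a discretization of it. They find nonconstant mean payoffs, and warn that the discrete and continuous solutions may differ. This raises the question whether the continuous game has a mean payoff at all. We answer it in the periodic setting.

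**Classes of games covered by earlier results.** The limit exists and is constant when $H$ is coercive [LPV], and under weaker controllability or nonresonance conditions [AB, Ba, Ho]. Nonconstant limits were obtained for one player by Quincampoix and Renault [QR]. The closest work is that of Cardaliaguet [Ca], who treated noncoercive nonconvex Hamiltonians on the two-dimensional torus, resonant cases included. His argument is specific to the plane. In discrete time, Venel [Ve] treated commuting deterministic transitions that are nonexpansive in a polyhedral norm.

Compactness and continuity do not suffice in two player games [Vi, Zi]. With finitely many states, the classical remedy is semialgebraicity [BK, BGV], which makes $\lambda\mapsto v_\lambda$ a semialgebraic curve. That argument is not available for a partial differential equation.

**Existence of the mean payoff.**

**Theorem 1.** *Let $G:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be continuous and semialgebraic, and Lipschitz in its second variable uniformly in the first. Let $\ell:\mathbb T^d\to\mathbb R^m$ be continuous, and put $H(x,p)=G(p,\ell(x))$. Then the solutions of (2) converge uniformly to a function $\eta$ as $\lambda\to0$.*

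*If moreover $\ell$ is Lipschitz and $G$ is defined over the real algebraic numbers, there are $c,C>0$ such that $\|v_\lambda-\eta\|_\infty\le C(\log1/\lambda)^{-c}$ for $\lambda\le 1/2$.*

This includes $H(x,p)=h(p)+\ell(x)$ for every continuous semialgebraic $h$.

**Corollary 2.** *Let $\mathsf A,\mathsf B$ be compact semialgebraic sets, let $f$ be continuous and semialgebraic, and let $r$ be continuous on $\mathbb T^d\times\mathsf A\times\mathsf B$. Then $v_\lambda$ and $U(t,\cdot)/t$ converge uniformly to the same limit.*

We do not treat the state constraints of [ACDG], and we do not claim that a bias or a uniform value exists.

**Method.** We compare the solutions for two discount rates. Doubling the variables gives them the same momentum, which proves nothing. We need instead two momenta that occupy the same algebraic position relative to their own discount rates. They are found by finitely many changes of scale near the contact set.

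Several tools come from elsewhere. The finiteness of typical contact sets recalls Mañé's genericity [BC]. Its proof uses displacement interpolation [Mc], cap coverings [ELR] and duality for the convex order [St, DM]. Lemma 12 is a quantitative differentiation result in the spirit of [Do], proved by Gaussian localization [El]. Section 3 is inspired by [Ha].

Section 2 reduces the theorem to one estimate, and Section 3 contains the algebra. Section 4 gives the refinement procedure and its termination. Section 5 supplies its geometric ingredients, and Section 6 gives examples.

## 2. Discounted values and orders of magnitude

### 2.1 Reduction to one estimate

By comparison [CIL], a uniform perturbation of $H$ changes $v_\lambda$ by at most the same amount. We may thus assume that $\ell$ is Lipschitz, and we normalize $G$ to be $1$-Lipschitz in its second variable. The $v_\lambda$ are then uniformly bounded and uniformly Lipschitz.

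Let $\gamma$ list the coefficients of polynomials defining the graph of $G$. Put
$$\Delta(L)=\sup\{\|v_{\lambda_1}-v_{\lambda_2}\|_\infty:\ e^{-2L}\le\lambda_1,\lambda_2\le e^{-L}\}.$$
Given $D_0$, call $L$ *resonant at height $T$* if there are integer polynomials $Q,R$, of degree at most $D_0$ and with coefficients bounded by $T$, such that $Q(\gamma)R(\gamma)\ne0$ and $L/2\le\log|Q(\gamma)/R(\gamma)|\le3D_0L$.

**Proposition 3.** *There are $D_0,c,C>0$ such that every sufficiently large $L$ with $\Delta(L)\ge L^{-c}$ is resonant at height $(2+1/\Delta(L))^C$.*

*Proof of Theorem 1.* Let $N$ be the dimension of the space of polynomials of degree at most $D_0$. Any $N+1$ of them with height at most $T$ satisfy an integer linear relation with coefficients $T^{O(1)}$. Hence the finite numbers $\log|Q(\gamma)|$ lie in $N$ intervals of length $O(\log T)$. It follows that only $O(\log T)$ of the numbers $L=2^j$ are resonant at height $T$.

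So only $O(k)$ indices $j$ satisfy $\Delta(2^j)\ge\max(2^{-k},2^{-cj})$. Therefore $\sum_j\Delta(2^j)<\infty$, and $v_\lambda$ converges.

If $\gamma$ is algebraic, Liouville's inequality shows that resonance requires a height exponential in $L$. Then $\Delta(L)<L^{-c}$ for large $L$, which gives the rate. ∎

*Proof of Corollary 2.* Approximate $r$ uniformly by sums $\sum_k\ell_k(x)r_k(a,b)$ with polynomial $r_k$. Theorem 1 applies to the resulting Hamiltonians, so $v_\lambda\to\eta$.

By (1), $|H(x,sp)-sH(x,p)|\le|s-1|\,\|r\|_\infty$ for $s>0$. Hence $s\mapsto s\,v_{1/t}$ solves the evolution equation on $[t,(1+\varepsilon)t]$ up to $O(\varepsilon)$. For $e(t)=\|U(t,\cdot)/t-\eta\|_\infty$, comparison gives
$$(1+\varepsilon)\,e((1+\varepsilon)t)\le e(t)+O(\varepsilon^2)+o(1).$$
Thus $\limsup e(t)=O(\varepsilon)$ for every $\varepsilon>0$. ∎

### 2.2 Orders of magnitude

The rest of the proof concerns Proposition 3, with $D_0$ fixed in Section 3. We work in a countably saturated nonstandard extension, and use Loeb measure [Go]. Standard results apply to internal objects by transfer.

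If the proposition fails, there are an infinite $L$ and $\lambda_1,\lambda_2\in[\lambda^2,\lambda]$, where $\lambda=e^{-L}$, with the following property. Put $\Delta=\max(v_{\lambda_1}-v_{\lambda_2})>0$ and $\tau=2+1/\Delta$. For every standard $n$, we have $\tau^n\le L$, and $L$ is not resonant at height $\tau^n$.

We call a number $x$:

- *tame* if $|x|\le\tau^n$ for some standard $n$;
- *negligible* if $|x|\le\lambda^{1/T}$ for some tame $T>0$;
- *moderate* if $|x|\le\lambda^{-1/T}$ for every tame $T>0$;
- *appreciable* if it is moderate and not negligible.

We write $x\ll y$, $x\lesssim y$ and $x\asymp y$ when $x/y$ is negligible, moderate and appreciable, respectively. We write $x\approx y$ when $x-y$ is negligible, and $x\sim y$ when $x/y\approx1$.

The number $L$ and the exponentials of tame numbers are moderate. An internal set of moderate numbers has a moderate bound, and likewise for negligible numbers. An internal property of all negligible radii holds for some appreciable radius. Let $\mathbb K$ be the field of quotients of tame integers.

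A pair $(p_1,p_2)$ is *separated* if there are finite $t$ and finite $\ell^*\in\mathbb K^m$ with
$$G(p_1/\lambda_1,\ell^*)\ge t+\Delta/4,\qquad G(p_2/\lambda_2,\ell^*)\le t.$$
By (2), this holds whenever $p_1\in D^+v_{\lambda_1}(x_1)$, $p_2\in D^-v_{\lambda_2}(x_2)$ and
$$v_{\lambda_1}(x_1)-v_{\lambda_2}(x_2)\ge\Delta/2,\qquad|\ell(x_1)-\ell(x_2)|\le\Delta/8.\tag{3}$$

For $\theta\in[1,2]$ put $\lambda_\theta=\lambda_1^{2-\theta}\lambda_2^{\theta-1}$. In a formula indexed by $i\in\{1,2\}$, upper signs correspond to $i=1$.

## 3. Centers and critical scales

We consider internal functions $y(\theta,\pi)$ that are continuous, holomorphic in $\pi$ on a polydisc of appreciable radius, and real for real $\pi$. "Everywhere" means for all $\theta$ and all negligible $\pi$.

A family of such functions is *coherent* if two conditions hold.

- Each member is identically zero, or is nowhere zero with $y(\theta,\pi)\sim y(\theta,0)$.
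- The quotient of two nonzero members is everywhere negligible, or everywhere nonmoderate, or everywhere $\sim$ one appreciable constant.

By the Łojasiewicz inequality, $|G(p,l)-G(p',l)|\le C(1+|p|+|l|)^C|p-p'|^{1/C}$ for $|p-p'|\le1$. Fix a standard integer $M$ much larger than $C^2$. Put $D_{d+1}=1$. For $s=d,\dots,0$, choose standard integers $\kappa_s,E_s,D_s$ in this order, each sufficiently large in terms of $G$, $M$ and the previous ones.

Let $I\subset\{1,\dots,d\}$ have $s$ elements and complement $J$. A *center* with *frozen set* $I$ is a moderate vector function $P(\theta,\pi)\in\mathbb C^d$, with $\pi\in\mathbb C^I$, such that:

- the polynomials over $\mathbb K$ of degree at most $D_s$ in the *generators* $(\gamma,\lambda_\theta,P_I)$ are coherent;
- every $P_j$ is algebraic of degree at most $\kappa_s$.

Here $y$ is *algebraic of degree at most $\kappa$* if it satisfies a polynomial equation over $\mathbb K$, of degree at most $\kappa$ in $y$ and the generators, which remains nontrivial when the generators are substituted. Nonresonance shows that $P=0$ is a center with $I=\emptyset$.

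Applying a finite-valued algebraic or semialgebraic correspondence of bounded complexity to algebraic functions gives algebraic functions of bounded degree. Indeed, elimination provides finitely many equations, one of which holds nontrivially at each point. By coherence, each is trivial everywhere or nowhere, and we multiply the nontrivial ones.

A *critical scale* is a function $|Q/R|^{1/k}(\theta,0)$, where $1\le k\le E_s$ and $Q,R$ are nonvanishing polynomials of degree at most $E_s$ in the generators. The critical scales are coherent, and they include $1$ and $\lambda_\theta^M$. They have finitely many orders of magnitude, since polynomials of distinct orders are linearly independent over $\mathbb K$.

**Lemma 4.** *A continuous algebraic function of degree at most $E_s$ is zero, or is everywhere $\sim$ an appreciable constant times a critical scale. This also holds for functions of real $\pi$.*

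*Proof.* At a nonzero root $y$, two terms of the equation have the same order, so $y\asymp\mu$ for one of finitely many critical scales $\mu$. By continuity, the same $\mu$ works everywhere. Divide the equation by a dominant term. We obtain an equation for $y/\mu$ whose coefficients are constant up to negligible errors. By continuity again, $y/\mu$ stays negligibly close to one root. ∎

**Lemma 5.** *If $P$ is a center, $\pi_1,\pi_2$ are real and negligible, and $|p_i-P(i,\pi_i)|\lesssim\lambda_i^M$, then $(p_1,p_2)$ is not separated.*

*Proof.* By the choice of $M$, we may replace $p_i$ by $P(i,\pi_i)$ with a negligible error in $G$. By Lemma 4, $G(P/\lambda_\theta,\ell^*)$ is constant up to negligible errors, or is everywhere nonmoderate with one sign. Both cases exclude separation. ∎

A lattice $\Lambda\subset\mathbb Z^d$ is *attached* to $P$ if it has a tame basis, $P\cdot\Lambda=0$, and it projects injectively onto a lattice $\Lambda_J\subset\mathbb Z^J$.

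**Lemma 6.** *Let $\Lambda$ be attached to $P$. Let $0<\alpha(\theta)\lesssim1$ be coherent with the critical scales, and let $q\in\mathbb R^J$ be a unit vector. There are a partition $J=I'\cup\tilde J$, a center $\tilde P(\theta,\pi,\pi')$ with frozen set $I\cup I'$, and a map $g$ with $g(0)\approx0$, with the following properties.*

1. *We have $\tilde P_I=P_I$, and $(\tilde P-P)_J/\alpha$ has moderate derivatives. For $\pi$ in any fixed negligible ball, it differs from $q+(\pi',g(\pi'))$ by a function of $\pi'$ with negligible $C^3$ norm on an appreciable ball.*
2. *The lattice $\tilde\Lambda=\Lambda\cap\operatorname{span}\{k\in\Lambda\text{ tame}:k_J\cdot q\approx0\}$ is attached to $\tilde P$.*
3. *The function $\alpha$ is coherent with the critical scales of $\tilde P$.*
4. *If $\alpha$ has the order of no critical scale of $P$, then $I'\neq\emptyset$, and the graph in 1 is a cone up to a negligible error.*

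*Proof.* For $Q$ over $\mathbb K$ of degree at most $D_{s+1}$, expand
$$Q(\gamma,\lambda_\theta,P+\alpha y)=\sum_\beta c_\beta(\theta,\pi)\,\alpha^{|\beta|}y^\beta,\qquad y\in\mathbb C^J.$$
By Lemma 4 and the choice of $E_s$, the functions $c_\beta\alpha^{|\beta|}$, over all such $Q$, are coherent. If the expansion is nonzero, divide it by a largest coefficient. The result is independent of $(\theta,\pi)$ up to negligible errors. Call its value at $(1,0)$ the *reduction* $\bar Q$. Call $Q$ a *relation* if $\bar Q(q)\approx0$.

Take the largest $r$ for which there are $r$ relations of degree at most $D_{d-r+1}$ whose reductions have an appreciable $r\times r$ Jacobian minor at $q$. Let $\tilde J$ index that minor, and let $g$ solve the reduced equations. Put $\tilde P_{I'}=P_{I'}+\alpha(q_{I'}+\pi')$, and solve the $r$ exact equations for $\tilde P_{\tilde J}$. The implicit function theorem and Cauchy's estimates give 1.

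Suppose $I'\ne\emptyset$, and let $Q$ have degree at most $D_{d-r}$ in the new generators, with nonzero expansion. If $Q$ were a relation, one of its derivatives would be a relation with an appreciable gradient supported in $I'$. This contradicts the maximality of $r$. So $Q$ is $\sim$ an appreciable multiple of some $c_\beta\alpha^{|\beta|}$. This proves the coherence required of a center, and also 3. If $I'=\emptyset$, the generators are unchanged. In both cases, the algebraic degrees of $\tilde P_{\tilde J}$ are bounded in terms of $D_{d-r+1}$.

Let $(k_l)$ be a tame basis of $\tilde\Lambda$. Each $k_l\cdot\tilde P$ is $\ll\alpha$ at the origin, hence on an appreciable polydisc by Lemma 4. Differentiating in $\pi'$ shows that $\tilde\Lambda$ projects injectively to $\mathbb Z^{\tilde J}$. Choose $e_l\in\mathbb K^{\tilde J}$ dual to the $k_l$, and subtract $\sum_l(k_l\cdot\tilde P)e_l$ from $\tilde P$. This gives 2 and preserves the rest.

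In case 4, terms of different degrees have different orders. So every reduction is homogeneous up to negligible coefficients, and Euler's identity gives $r<|J|$. ∎

## 4. The refinement procedure

### 4.1 Configurations

A *configuration* consists of the following data.

- A center $P$ and an attached lattice $\Lambda$.
- A scale $A(\theta)$, coherent with the critical scales, with $\lambda_\theta^M\ll A\lesssim1$.
- A symmetric convex body $B\subset\mathbb R^J$ with appreciable inradius and diameter. We require that $\Lambda_J\cap10B=\{0\}$, and that vectors of $\Lambda$ projecting into a tame multiple of $B$ be tame.
- A negligible $\rho>0$, and internal functions $f_i(\xi;\vartheta)\in[-\infty,\infty)$ for $i=1,2$.

Here $\xi\in\mathbb R^J$, and $\vartheta$ is *admissible*: a $C^2$ function on $\{|\pi|_\infty\le\rho\}$ whose first two derivatives are bounded by $\rho^{-1/2}$. We write $f_i(\xi)=f_i(\xi;0)$ and impose three conditions.

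**(F1)** $f_i$ is $\Lambda_J$-periodic and upper semicontinuous in $\xi$. Modulo $\Lambda_J$, it equals $-\infty$ outside a tame number of translates of $B$. It is $1$-Lipschitz in $\vartheta$ for the sup norm, and $f_i(\xi;\vartheta+t)=f_i(\xi;\vartheta)-t$.

**(F2)** $\max(f_1+f_2)\ge-1/100$, and $f_1(\xi+z)+f_2(\xi)\le1/100$ for $z\in B$.

**(F3)** Suppose that $\xi_1-\xi_2\in B$ and $f_1(\xi_1)+f_2(\xi_2)\ge-1$. Suppose that $\xi_i$ is a local maximum of $\xi\mapsto f_i(\xi;\psi_i(\cdot,\xi))$, where $\psi_i$ is $C^2$ and admissible in $\pi$. Then there are $|\pi_i|_\infty\le\rho$ such that the vectors
$$P(i,\pi_i)\pm A(i)\,\partial_\xi\psi_i(\pi_i,\xi_i),\qquad i=1,2,$$
form a separated pair.

There is an initial configuration. Take $I=\emptyset$, $P=0$, $\Lambda=\mathbb Z^d$, $A=\Delta/2$, $f_1=(v_{\lambda_1}-\Delta)/A$ and $f_2=-v_{\lambda_2}/A$. Let $B$ be a ball whose radius is a small standard multiple of $\Delta$. Then (F3) follows from (3).

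By Lemma 5, no configuration has $J=\emptyset$. We now construct a successor to any configuration.

### 4.2 Matching the critical scales

List the orders of the critical scales from below $A$ down to $\lambda_\theta^M$, divided by $A$:
$$1=\mu_0\gg\mu_1\gg\dots\gg\mu_K=\lambda_\theta^M/A.$$
Let $\varrho_i:(0,\infty)\to(0,1]$ be nondecreasing, with $\varrho_i(\mu_k(i))=\mu_k(3-i)$. In logarithmic coordinates, take it linear on the middle third of each gap and locally constant elsewhere, with corners smoothed over unit length.

The maps $\Phi_i(s)=s\varrho_i(s)$ preserve $\ll$ and $\asymp$. They satisfy $\Phi_1(\mu_k(1))=\Phi_2(\mu_k(2))$. Call this common value $a_{\min}$ when $k=K$.

Put $\omega_0=\lambda^{10M}$ and $\chi(e)=\omega_0(\exp(R_0|e|)-1)$, with $R_0$ moderate and $\chi\ge2$ outside $B/8$. Set
$$\hat f_i(\xi;\vartheta)=\max_{e\in B/4}\big(f_i(\xi+e;\vartheta)-\chi(e)\big).$$
By translation, (F3) holds for the $\hat f_i$ at pairs with $\xi_1-\xi_2\in B/2$ and sum at least $-3/4$. At such pairs the maximizing $e$ lies in $B/8$.

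Let $r_0$ be the inradius of $B$ divided by $L^2$. Cover $\{\hat f_i>-\infty\}$, modulo $\Lambda_J$, by a moderate number of closed balls of radius $r_0/100$. Let $\mathcal L_i$ be the set of finite maxima of $\hat f_i$ on these balls. Define
$$d_i(t)=\Big(\sum_{l\in\mathcal L_i}\frac1{(t-l)^2+\omega_0^2}\Big)^{-1/2},\qquad\Theta_i(t)=\int_0^t\varrho_i\circ d_i,\qquad F_i=\Theta_i\circ\hat f_i.$$
Then $d_i\asymp\max(\operatorname{dist}(\cdot,\mathcal L_i),\omega_0)$ and $|d_i^{(k)}|\lesssim d_i^{1-k}$. The set $\{d_i\le s\}$ has length $\lesssim s$, so $\Theta_i(t)\approx t$.

For $z\in B/2$ put
$$D(z)=\max\Big(-\tfrac12,\ \max_\xi\,[F_1(\xi+z)+F_2(\xi)]\Big).$$
Let $\omega=\lambda^L$. By Lemma 9 below, there are a smooth convex $\varphi\ge D$ and random points $b,Z$, with $Z$ uniform on $B/2$, such that
$$\mathbb E[Z\mid b]=b,\qquad\mathbb E\varphi(Z)-\mathbb ED(b)\le\omega^2.\tag{4}$$
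Almost surely $b$ is *tight*, meaning that $\mathbb E[\varphi(Z)\mid b]\le D(b)+\omega$. By (F2), $D(b)>-1/2$ with probability at least $9/10$. There is then a *contact pair*:
$$\xi_1-\xi_2=b,\qquad F_1(\xi_1)+F_2(\xi_2)\ge\varphi(b)-\omega.$$

Write $p=D\varphi(b)$, $a=|p|$ and $q=p/a$. Almost surely $b$ lies at appreciable distance from the boundary, so $a\lesssim1$ by convexity.

Consider the $O(L)$ relevant convex sets $\{\varphi-\min\varphi\le2^ja_{\min}\}$. With probability $1-O(1/L)$, $Z$ is at distance more than $r_0$ from all their boundaries. The oscillation of $\varphi$ on the ball of radius $r_0$ about $Z$ is then $\lesssim a+a_{\min}$. Conditional Jensen's inequality transfers this to $b$, and gives
$$F_i(\xi_i+e)-F_i(\xi_i)\le C(a+a_{\min})\qquad(|e|\le r_0/6),\tag{5}$$
with $C$ moderate.

Suppose that $a\lesssim a_{\min}$ for such a $b$. For a large moderate $C'$, the function
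$$F_1(\xi)+F_2(\xi')-C'a_{\min}|\xi-\xi'-b|^2$$
has an interior maximum on $|\xi-\xi'-b|\le r_0/6$. Composing with $\Theta_i^{-1}$ gives test functions for $\hat f_i$ with gradients $\lesssim\mu_K(i)$. Then (F3) contradicts Lemma 5. Hence $a\gg a_{\min}$.

The numbers $A(i)\Phi_i^{-1}(a)$ have the same position among the critical scales for $i=1,2$. In the *critical case*, they are $\sim$ the same appreciable multiple of one critical scale. Otherwise they lie in corresponding gaps. In both cases, interpolating logarithms relative to the neighbouring critical scales joins them by a coherent function $\alpha(\theta)$. Apply Lemma 6 to $(\alpha,q)$.

For fixed tame bounds on the height and on the exponent of negligibility, one can select internally the relations with the largest minor. So the cases in the proof of Lemma 6 are Loeb measurable. By countable additivity, inner regularity and the pigeonhole principle, there is an internal event $\mathcal A$, with $1/\mathbb P(\mathcal A)$ tame, on which everything above holds with the same partition and the same relations $Q_1,\dots,Q_r$. Let
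$$S=\big\{y\ne0:\ Q_l\big(\gamma,\lambda_1,P(1,0)+A(1)\Phi_1^{-1}(|y|)\,y/|y|\big)=0\text{ for all }l\big\}.$$
For $b\in\mathcal A$, the set $S/a$ is, near $q$, negligibly close in $C^3$ to the graph of Lemma 6. Indeed, $\Phi_1$ is locally linear in the critical case, and the reductions are homogeneous otherwise.

### 4.3 Plaques

For $\zeta\in\mathbb R^{\tilde J}$ put $\mathrm{II}(\zeta)=\zeta\cdot D^2g(0)$. Let $\nu\zeta\approx(-Dg(0)^{\mathsf T}\zeta,\zeta)$ parametrize the normal space at $0$ to $\pi'\mapsto\tilde P_J(1,0,\pi')$. Then $\nu k_{\tilde J}=k_J$ for $k\in\tilde\Lambda$. Below, $\sigma\in\mathbb R^{I'}$, and estimates in $\zeta$ are made on a fundamental domain of moderate size.

**Proposition 7.** *There is $b\in\mathcal A$ with the following property. For every negligible $h_0$ there exist:*

- *a negligible $h\gg h_0$;*
- *a centered ellipsoid $\Sigma\subset\mathbb R^{I'}$ with axes $\asymp\sqrt h$;*
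- *a symmetric convex body $\tilde B\subset\mathbb R^{\tilde J}$ of appreciable inradius, with $\nu\tilde B\subset B$;*
- *a closed $\tilde\Lambda_{\tilde J}$-periodic set $\Omega\ni0$, covered modulo periods by a tame number of translates of $\tilde B$;*
- *moderate symmetric matrices $X_1,X_2$ such that $\mathrm{Id}\mp\mathrm{II}(\zeta)X_i$ has a moderate inverse on $\Omega$.*

*With $X_i(\zeta)=X_i(\mathrm{Id}\mp\mathrm{II}(\zeta)X_i)^{-1}$, the functions*
$$w_i(\sigma,\zeta)=\frac{F_i(\xi_i+\sigma+\nu\zeta)-F_i(\xi_i)}a\mp q\cdot(\sigma+\nu\zeta)-\tfrac12X_i(\zeta)\sigma\cdot\sigma$$
*on $\Sigma\times\Omega$ satisfy:*

**(P1)** *$w_i\le h/1000$, and $w_i\le-3h$ for $\sigma\in\partial\Sigma$.*

**(P2)** *If $\zeta_1-\zeta_2\in\tilde B$ and $w_1(\sigma_1,\zeta_1)+w_2(\sigma_2,\zeta_2)\ge-2h$, then both $\zeta_i$ are interior to $\Omega$. Moreover, the two points $\xi_i+\sigma_i+\nu\zeta_i$ differ by an element of $B/2$, and the sum of the $F_i$ at them is at least $-2/3$.*

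The proof is in Section 5.3. Fix such a $b$, and put $t_i=\hat f_i(\xi_i)$.

**Lemma 8.** *There are $s_i\asymp\Phi_i^{-1}(a)$, with equality in the critical case, such that Proposition 7 remains true, up to errors $\ll h$, with $\hat f_i/s_i$ in place of $F_i/a$ in $w_i$.*

*Proof.* Write $s=\Phi_i^{-1}(a)$. By (5), some $l\in\mathcal L_i$ with $l\ge t_i$ has $\Theta_i(l)-\Theta_i(t_i)\lesssim a$. Hence $d_i(t_i)\lesssim s$.

In the critical case, $\varrho_i$ is constant from some $s'\ll s$ to beyond the order of $s$. So on $|t-t_i|\lesssim s$, the map $\Theta_i$ is affine with slope $a/s$, up to a fixed error $\ll a$. We take $h_0$ above the relative error.

In the noncritical case, the cone property gives $q\cdot\nu\zeta\approx0$ and $\mathrm{II}(\zeta)q_{I'}\approx0$, with $q_{I'}$ appreciable. Only negligible values of $x=(\Theta_i(t)-\Theta_i(t_i))/a$ therefore matter. We claim that
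$$(t-t_i)/s_i=x+\tfrac12\kappa x^2+O(C|x|^3+h_0)\tag{6}$$
for some $s_i\asymp s$, moderate $\kappa,C$, and negligible $h_0$. This is Taylor's formula if $d_i(t_i)\asymp s$. It follows as in the critical case if $d_i(t_i)\ll s$ and $\varrho_i$ is constant just below the order of $s$.

In the remaining case, $d_i(t_i)\ll s$ and $\varrho_i(s')\ll\varrho_i(s)$ for all $s'\ll s$. By (P1), $F_i$ drops by $\gtrsim a|e|$ along some negligible $e$. So $\hat f_i$ drops by $\gg s|e|$. The maximizer $e^*$ defining $\hat f_i(\xi_i)$ must then have $\chi(e^*)\gg s$. Moving an appreciable distance towards $\xi_i+e^*$ raises $\hat f_i$ by $\gg s$, and hence $F_i$ by $\gg a$. This contradicts (5), so (6) holds.

Finally replace $X_i$ by $X_i+\kappa q_{I'}q_{I'}^{\mathsf T}$. Since $\mathrm{II}(\zeta)q_{I'}\approx0$, this adds the same term to $X_i(\zeta)$, up to a fixed negligible error. ∎

Adjust $\alpha$ so that $\alpha(i)=A(i)s_i$. This changes $\alpha$ only in the noncritical case, where the relations and the cone are unaffected.

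### 4.4 The next configuration, and termination

Take $h$ much larger than $\rho$ and than the fixed negligible errors above. Take it also so large that $h\alpha$ dominates every critical scale of $\tilde P$ that is $\ll\alpha$. Put $\tilde A=h\alpha$ and $\tilde\rho=h^{1/3}$.

For $e=\sigma+\nu\zeta$ and an admissible $\vartheta(\pi,\pi')$, let $T_i(\pi,e;\vartheta)$ be the critical value, in $(\pi',y)$ near the origin, of
$$\pm\frac{(\tilde P-P)_J(i,\pi,\pi')}{\alpha(i)}\cdot e\ \mp\ \pi'\cdot y+\tfrac12X_iy\cdot y+h\,\vartheta(\pi,\pi').$$
The linearized equations are $y=\sigma+\mathrm{II}(\zeta)\pi'$ and $\pi'=\pm X_iy$. They have a moderate inverse by Proposition 7. So the critical point is locally unique, with $|\pi'|\lesssim\sqrt h\ll\tilde\rho$.

The function $T_i$ has moderate first and second derivatives in $\pi$. It is $h$-Lipschitz in $\vartheta$, and exactly periodic under $\tilde\Lambda_J$. Up to an error $\ll h$,
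$$T_i=\pm q\cdot e+\tfrac12X_i(\zeta)\sigma\cdot\sigma+h\vartheta(0).\tag{7}$$
Define
$$\tilde f_i(\zeta;\vartheta)=\frac1{hs_i}\max_{\sigma\in\Sigma}\Big[\hat f_i\big(\xi_i+e;\ s_iT_i(\cdot,e;\vartheta)\big)-t_i\Big]$$
for $\zeta\in\Omega$, and $\tilde f_i=-\infty$ elsewhere.

Property (F1) is inherited, and (F2) follows from (7) and (P1). In the situation of (F3), (P1) and (P2) show that the maximizers are interior to $\Sigma\times\Omega$. So the old (F3) applies to $\hat f_i$, with test functions $s_iT_i(\pi,e;\psi_i(\cdot,\zeta))$. Differentiating the critical value shows that the resulting separated pair is
$$\tilde P(i,\pi_i,\pi_i')\pm\tilde A(i)\,\partial_\zeta\psi_i.$$
We have constructed a new configuration.

*Proof of Proposition 3.* Every configuration has a successor. The frozen set grows at most $d$ times. While it does not grow, the critical scales are unchanged, and $\alpha$ has a critical order by Lemma 6(4). But each $\alpha$ is $\ll$ the previous one, and there are finitely many critical orders. This is a contradiction. ∎

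## 5. Ingredients of the procedure: typical contact sets

Sections 5.1 and 5.2 contain standard real statements in dimension $n$. There, $C$ depends only on $n$.

### 5.1 Caps and sections

**Lemma 9.** *For a bounded upper semicontinuous $D$ on a convex body and $\omega>0$, there are a smooth convex $\varphi\ge D$ and random points $b,Z$, with $Z$ uniform, satisfying (4).*

*Proof.* The functional $D\mapsto\inf\{\mathbb E\varphi(Z):\varphi\ge D\text{ convex}\}$ is sublinear and monotone on continuous functions. By Hahn–Banach, it is supported at $D$ by a probability measure below the law of $Z$ in the convex order. Strassen's theorem [St] says that two measures so ordered admit a martingale coupling. For semicontinuous $D$, use a decreasing approximation and weak compactness. ∎

For $p$ in the range of $D\varphi$, define *caps* and *sections* by
$$K(p,h)=\{z:\varphi(z)-p\cdot z\le\min_{z'}(\varphi(z')-p\cdot z')+h\},$$
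$$Q_h(z)=\{e:\varphi(z+e)+\varphi(z-e)-2\varphi(z)\le h\},$$
with all points in $B/2$. Write $p_b=D\varphi(b)$. Let $\mathcal M_h(b)\subset\mathbb R^n/\Lambda_J$ be the set of *midpoints* $\xi+z/2$ such that
$$z\in b+\tfrac12Q_h(b),\qquad F_1(\xi+z)+F_2(\xi)\ge\varphi(z)-h.$$

We shall use the following *averaging principle*. Let $b$ be tight and $h\ge\omega$. If a set lies in $Q_h(Z)$ with conditional probability at least $1/2$, then it lies in $6Q_h(b)$. To see this, apply Jensen's inequality to $Z\pm e\mathbf 1_{\text{event}}$.

**Lemma 10.** *Let $\omega\le\beta<1/2$, $h\ge10\omega$ and $R=\beta^{-C}$.*

1. *With probability at least $1-\beta$, $Z$ is $h$-deep: every cap $K=K(p,h)$ containing $Z$ has $K-K\subset R\,Q_h(Z)$.*
2. *With probability at least $1-\beta$, $b$ belongs to a set of $h$-good points, which has the following property. If two good points $b,b'$ lie in one cap of height $100h$, then $K(p_{b'},h)\subset b+R\,Q_h(b)$.*
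3. *For every measurable $E\subset\mathbb R^n/\Lambda_J$,*
$$\mathbb E\Big[\mathbf 1_{b\text{ good}}\ \frac{|E\cap(\mathcal M_h(b)+Q_h(b)/8)|}{|Q_h(b)|}\Big]\le R\,\frac{|E|}{|B|}.$$

*Proof.* We start with an engulfing property. Suppose that $z_0\in K(p',h')$ and $z_0-t(K(p,h)-z_0)\subset K(p,h)$, with $0<t\le1$. The functions defining the two caps differ by an affine function. Evaluating it at $z_0$ and at $z_0-t(z-z_0)$ gives
$$K(p,h)\subset K\big(p',2(h+h')/t\big).\tag{8}$$

1. The *core* of a cap is its homothetic copy of ratio $1/2$ about the centroid. Take a maximal family of caps of height $h$ with disjoint cores. By (8), every cap of height $h$ lies in one of the corresponding caps $K_l$ of height $Ch$. Also $\sum|K_l|\le C|B|$. Remove from each $K_l$ the outer homothetic layer of relative volume $\beta/C$. A point outside all these layers is deep.

2. Take $h'=\beta^{-C}h$ with $C$ large. Call $b$ good if it is tight and, with conditional probability at least $1/2$, $Z$ lies in $K(p_b,h)$ and is both $h$-deep and $h'$-deep. By averaging, $K(p_b,h)-K(p_b,h)$ lies in a $\beta^{-C}$-multiple of $Q_h(b)$.

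   So if $b\in K(p,100h)$, then (8) gives $K(p_b,h)\subset K(p,h')$, and likewise for $b'$. The cap $K(p,h')$ thus contains an $h'$-deep point $Z\in K(p_b,h)$. Since $Z+Q_{h'}(Z)\subset K(p_b,3h')$, this cap lies in $b+R\,Q_h(b)$.

3. Suppose $\xi+z/2+e=\xi'+z'/2+e'$, where the two sides belong to the sets associated with $b$ and $b'$. Put $\bar z=(z+z')/2$. Exchanging $\xi$ and $\xi'$, and then using convexity, we get
$$\varphi(z)+\varphi(z')-2h\le\varphi(\bar z+e'-e)+\varphi(\bar z+e-e')\le\varphi(\bar z)+\tfrac12\big(\varphi(z)+\varphi(z')\big)+h.$$
   Hence $z,z'\in K(D\varphi(\bar z),6h)$, and so $b,b'\in K(D\varphi(\bar z),14h)$.

   By 2, the good points whose sets contain a given point therefore have comparable sections. Their caps lie in one dilated section $b_0+R\,Q_h(b_0)$. Their probability is thus at most $CR^n|Q_h(b_0)|/|B|$. Integrate over $E$ and enlarge $R$. ∎

In our setting, 3 and a packing argument show that, for most $b$, a tame number of translates of $Q_h(b)$ cover $\mathcal M_h(b)$. This number does not depend on $h$.

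### 5.2 Rulings and quadratic approximation

Call $S$ *$R$-regular at $p$* if, within distance $1/R$ of $p$, it is a graph of $C^3$ norm at most $R$. Let $N_p$ be its normal space at the point nearest to $p$.

**Lemma 11.** *Let $E$ have diameter at most $R$ and consist of $h$-deep points with constant $R$, where $h\le R^{-C}$. Suppose that each $z\in E$ lies in some $K(p,h^2)$, where $|p|\le R$, $\operatorname{dist}(p,S)\le h^2$, and $S$ is $R$-regular at $p$. Then, outside a subset of $E$ of measure $\beta$,*
$$Q_h(z)\supset\{e:\ |e|\le c,\ \operatorname{dist}(e,N_p)\le c\sqrt h\},\qquad c=(\beta/R)^C.$$

*Proof.* Suppose the exceptional set has measure at least $\beta$. Losing a power of $R$, restrict $z$ and $p$ to small balls, and center the first at $0$. Write $S$ as $\{(\pi,g(\pi))\}$ with $\pi\in\mathbb R^s$, and split $z=(z',z'')$ accordingly. Put $y=z'+Dg(\pi)^{\mathsf T}z''+\pi$. For two such points, monotonicity and Taylor's formula give
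$$-2h^2\le\Delta p\cdot\Delta z\le\Delta\pi\cdot\Delta y-\tfrac12|\Delta\pi|^2+Ch^2.$$
So the points whose $y$ lies in one cube of side $\sqrt h/C$ lie in one cap of height $h$. They also lie within $R^C\sqrt h$ of a translate of $N_p$.

Some cube carries exceptional measure at least $\beta R^{-C}h^{s/2}$. The convex hull of these points then fills a fraction $\beta R^{-C}$ of the corresponding slab. Its difference set contains the stated set multiplied by $R$. Deepness gives a contradiction. ∎

**Lemma 12.** *Let $\psi-|z|^2/2$ be convex and $R$-Lipschitz on $\mathbb R^n$, with $R\ge2$. Let $E$ be a measurable subset of the unit ball, and let $\beta,\varepsilon\in(0,1/2)$. Put $\delta=(\beta\varepsilon)^C$ and $t_j=t_0\delta^{2j}$ with $t_0\le1$, and let $m\ge\delta^{-1}\log R$.*

*On average over $1\le j\le m$, the following holds for all $z\in E$ outside a set of measure $\beta$. There is a matrix $\mathrm{Id}\le\mathsf H\le CR\beta^{-1}\mathrm{Id}$ such that, with $\mathcal E=\{e:\mathsf He\cdot e\le t_j\}$:*

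- *$\psi(z+e)-\frac12\mathsf He\cdot e$ is within $\varepsilon t_j$ of an affine function on $\mathcal E$;*
- *$|E\cap(z+\mathcal E/4)|\ge\beta|\mathcal E|/C$.*

*Proof.* Let $\mathsf H(z,V)$ be the Hessian at $z$ of the convolution of $\psi$ with the Gaussian $\mathcal N(0,V)$. Start from $z_0=0$, $V_0=\mathrm{Id}$ and $\mathsf G_0=CR\,\mathrm{Id}$. Set
$$V_{j+1}=t_{j+1}\mathsf G_j^{-1},\qquad z_{j+1}=z_j+\mathcal N(0,V_j-V_{j+1}),$$
$$\mathsf G_{j+1}=(1-\delta)\,\mathsf H(z_{j+1},V_{j+1})+\delta\,\mathsf G_j.$$
Then $V_{j+1}\le\delta V_j$, $\mathsf G_j\ge\mathrm{Id}$ and $\mathbb E\,\mathsf G_j\le\mathsf G_0$. The sequence $\mathsf H(z_j,V_j)$ is a martingale. Given the past at time $j$, the limit $z_\infty$ has law $\mathcal N(z_j,V_j)$.

The matrix $Y_j=\mathsf G_j^{-1/2}\mathsf G_{j+1}\mathsf G_j^{-1/2}$ has conditional mean at most $(1+\delta)\mathrm{Id}$. Telescoping $\log\det\mathsf G_j$ gives
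$$\sum_{j\le m}\mathbb E\,[\operatorname{tr}Y_j-n-\log\det Y_j]\le C\delta m.$$
So $\mathbb E\|Y_j-\mathrm{Id}\|\le C\sqrt\delta$ on average. Outside average probability $C\delta^{1/4}$, we therefore have $\|Y_{j-1}-\mathrm{Id}\|\le1/2$, and the conditional mean of $\|Y_j-\mathrm{Id}\|$ is at most $\delta^{1/4}$.

At such a step, normalize $\mathsf G_j=\mathrm{Id}$ and $t_j=1$. Then $V_j$ is comparable to $\mathrm{Id}$. In Gaussian $L^1$ norm, the smoothing of $\psi$ at scale $\delta$ differs from $\psi$ by $O(\delta^2)$, and its Hessian differs from $\mathrm{Id}$ by $O(\delta^{1/4})$.

On a ball of radius $C\sqrt{\log1/\beta}$ about $z_j$, Poincaré's inequality gives an $L^1$ approximation by a quadratic. Convexity makes it uniform on the half ball, with the loss of a power. That half ball contains $z_\infty+\mathcal E$ except with probability $\beta/C$. We take $\mathsf H=\mathsf G_j$, and Markov's inequality gives its upper bound.

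Finally, tile space by small cubes in these coordinates. The part of $E$ lying in cubes where it has density below $\beta/C$ has small Gaussian probability. This gives the second property. ∎

### 5.3 Proof of Proposition 7

Now $C$ denotes tame constants, and $c$ their inverses. Fix a large tame $T$ and put $u=\lambda^{1/T}$. Split $\mathcal A$ into $O(T)$ classes $a_0\le a<a_0/u$.

In each class we discard events of small probability, whose total is at most $\mathbb P(\mathcal A)/2$. The remaining points are called *typical*. By Markov's inequality, a typical property of $Z$ holds with high conditional probability for typical $b$.

**Step 1. The manifold is tamely curved relative to a section.** Cover the typical $Z$ by appreciable balls on which the Lipschitz constant of $\varphi$ is $\asymp a$. On each ball, extend $\varphi$ convexly, add $\varepsilon_0a|z|^2/2$ with $\varepsilon_0$ small and appreciable, and rescale. Apply Lemma 12, with $E$ the set of points lying in some $K(p_{b'},10\omega)$ with $b'\in\mathcal A$.

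The interval $[a_0u^2,a_0u]$ contains $L/C$ heights $t_j$. This exceeds every tame multiple of the logarithm of a moderate number. So the lemma holds for typical $Z$ at one height $h_*$ in that interval. It gives $\mathsf H\lesssim a$, with a bound independent of $\varepsilon_0$, and $\mathcal E=\{\mathsf He\cdot e\le h_*\}$.

Write $Q=Q_{h_*}(b)$ and $N=N_p$. By Lemma 10, $Q$ is comparable to $Q_{h_*}(Z)$, so $\mathcal E\subset CQ$. By Lemma 11, used with moderate constants, $Q\cap N$ contains an appreciable ball of $N$.

For $e$ in a fraction $c$ of $\mathcal E$, the point $Z+e$ has a momentum $p'$ negligibly close to $S$, with
$$p'-p\in\mathsf He-\varepsilon_0ae+C\sqrt\varepsilon\,\mathsf H\mathcal E,\qquad|(p'-p)\cdot e'|\le Ch_*\quad(e'\in Q).$$
For $n\in Q\cap N$, Taylor's formula on $S$ writes $(p'-p)\cdot n$ as a quadratic form $\mathsf q_n(p'-p)$, up to an error $\ll h_*$.

Let $x$ be the maximum of $|\mathsf q_n|/h_*$ on $\mathsf H\mathcal E$. A quadratic polynomial is bounded on a ball by a tame multiple of its bound on a fraction $c$ of that ball. For $\varepsilon_0$ small enough we get $x\le C(1+x\sqrt\varepsilon)$, so $x\le C$.

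The set $C\,\mathsf H\mathcal E$ contains $h_*$ times the polar of $Q$. Use coordinates in which $Q$ is comparable to the unit ball, and divide values by $h_*$. In these coordinates, $S$ is $C$-regular at $p$.

**Step 2. Cells.** Choose a maximal family of typical $b_l$ for which the sets $b_l+cQ_{h_*}(b_l)$ are disjoint. By Lemma 10, each typical $b$ lies in a *cell* $b_l+Q_{h_*}(b_l)/100$, and has a comparable section. The cells have total volume at most $C|B|$.

We work in the normalized coordinates of a cell, after subtracting the tangent plane at $b_l$. Exceptional sets of small measure in every cell have small total measure. Each $\mathcal M_{h_*}(b_l)$ is covered by $C$ unit balls.

We shall use radii $r_j=r_0'\delta^j\asymp u$ and heights $h_j=\varepsilon^2r_j^2$, for $j\le m$. The new parameters $1/\varepsilon$, $1/\delta$ and $m$ are tame and are chosen last. The constants $c,C$ do not depend on them.

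For typical $Z$, the maximal inequality for the measure $\Delta\varphi$ bounds second differences by $C|e|^2$ at all scales. Lemma 11 at height $h_m$ gives flatness along $N$. By averaging,
$$Q_h(b)\supset\{e:\ |e|\le c,\ \operatorname{dist}(e,N)\le c\sqrt h\}\qquad(h_m\le h\le1).\tag{9}$$

**Step 3. Interpolants.** Put
$$W^-(y)=\sup_z\big[F_1(y+z/2)-\varphi(z)/2\big],\qquad W^+(y)=\inf_z\big[\varphi(z)/2-F_2(y-z/2)\big].$$
Convexity gives $W^-\le W^+$.

Let $\mathcal M'_h(b)$ be defined as $\mathcal M_h(b)$, with $z\in b+cQ_h(b)$. Let $\Gamma_j$ be the union of the sets $\mathcal M'_{h_j}(b)+cQ_{h_j}(b)$ over the typical $b$ of the cell. These sets decrease with $j$, and they are covered by $C$ balls.

Test the two extrema with the pair defining $y\in\Gamma_j$. By (9),
$$|W^\pm(y+e)-W^-(y)-p_b\cdot e|\le C\big(h_j+\operatorname{dist}(e,N_{p_b})^2\big)\qquad(|e|\le c).\tag{10}$$

On each ball of radius $c/2$, let $\underline W$ be the supremum, over all $j$, of the lower paraboloids with opening $C$ supplied by (10). It is semiconvex and at most $W^-$. It is within $Ch_j$ of $W^-$ on $\Gamma_j$.

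Call $y\in\Gamma_j$ *regular* if, on the ball of radius $r_j$ about $y$, the function $\underline W$ is within $\varepsilon r_j^2$ of a quadratic and $\Gamma_j$ is $\varepsilon r_j$-dense.

Lemma 12 controls the failure of the first condition. Failure of the second produces nearby a ball of radius $\varepsilon r_j/2$ inside $\{\varepsilon r_j/2\le\operatorname{dist}(\cdot,\Gamma_j)\le2r_j\}$. These shells are disjoint, so this failure has average measure at most $C\varepsilon^{-n}/m$.

By Lemma 10(3), for typical $b$ and most $j$, the irregular points of $\mathcal M'_{h_j}(b)+cQ_{h_j}(b)$ have measure at most any prescribed inverse-tame multiple of $|Q_{h_j}(b)|$.

**Step 4. Choice of the plaque.** By Fatou's lemma for the conditional Loeb measure, some $b\in\mathcal A$ is typical for infinitely many $T=\tau^k$. Fix this $b$. Choose such a $T$ so large that $h_0$ and all the fixed negligible errors at $b$ are $\ll u^{100}$. We may then identify $N$ with the range of $\nu$. Use orthogonal coordinates $(\sigma,n)\in N^\perp\times N$ in the cell, and put $y_0=\xi_2+b/2$.

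Along a short step between two points of $\mathcal M_{h_*}(b)$, the function $W^-(y)-p\cdot y$ changes by at most $Ch_*$ in the original units. So a chain of $C$ steps that closes up with period $k$ has $|p\cdot k|\le Ch_*\ll a$. Hence $k\in\tilde\Lambda_J$. Such chains generate all the loops in the covering by $C$ balls. Thus the chain component of $y_0$ is covered by $C$ balls modulo $\tilde\Lambda_J$.

Divide the corresponding part of $N/\tilde\Lambda_J$ into $C$ pieces, of diameter much smaller than the radius $c$ in (10). Call a piece *occupied at $j$* if it contains an $n$ with $y_0+(\sigma,n)\in\mathcal M'_{h_j}(b)$ and $|\sigma|\le\sqrt{h_j}$.

Occupation decreases with $j$, so it changes at most $C$ times. Choose $j$ as in Step 3, with the same occupation at $j-1$ and $j$. Write $r=r_j$. Let $\mathcal C$ be the union of the occupied pieces joined to $0$ by steps of length at most $c/4$.

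Choose one occupying point $y_\iota$ for each piece of $\mathcal C$. By the last estimate of Step 3 and a union bound, there is $e_0\in cQ_{h_j}(b)$ such that all the points $y_\iota+e_0$ are regular.

**Step 5. Transport of the Hessian.** In this step $\mathrm{II}$ denotes the second fundamental form in the cell coordinates, and we subtract $p\cdot y$ from $W^\pm$. Let $y=y_\iota+e_0$. Let $X$ be the $\sigma$-Hessian of its quadratic, so that $\|X\|\le C$.

For $|\sigma|\le r/2$, some point of $\Gamma_j$ lies within $\varepsilon r$ of $y+(\sigma,0)$. Its momentum has tangential part $\pi=X\sigma+O(C\sqrt\varepsilon\,r)$, and its normal part is $n\mapsto\frac12\mathrm{II}(n)\pi\cdot\pi+O(Cr^3)$. Its normal plane passes within $C\sqrt\varepsilon\,r$ of $y+(\sigma',n)$, where
$$\sigma'=(\mathrm{Id}-\mathrm{II}(n)X)\sigma,\qquad|n|\le c/2.$$

Apply (10) at that point and at $y$. Comparing the two approximations gives $|\pi|\le C|\sigma'|+C\sqrt\varepsilon\,r$. So $\mathrm{Id}-\mathrm{II}(n)X$ has a tame inverse. Evaluating the first approximation gives, for $|\sigma'|\le r/C$,
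$$W^\pm(y+(\sigma',n))=W^-(y)+\tfrac12X(\mathrm{Id}-\mathrm{II}(n)X)^{-1}\sigma'\cdot\sigma'+O(C\sqrt\varepsilon\,r^2).\tag{11}$$

The graph of the Hessian in (11) is the image of a fixed subspace under the shear $(\sigma,\pi)\mapsto(\sigma-\mathrm{II}(n)\pi,\pi)$. On overlaps, these subspaces agree within $C\sqrt\varepsilon$. There are only $C$ pieces, and $\mathrm{II}$ vanishes on the periods up to a fixed negligible error. So for small $\varepsilon$, a single matrix $X$ gives (11) about $y_0+e_0$, for all $n$ in the closed $c/10$-neighbourhood $\Omega'$ of $\mathcal C$.

By the definition of $W^\pm$,
$$F_1(\xi_1+e)\le W^-(y_0+e_0+e)+\tfrac12\varphi(b-2e_0),$$
$$F_2(\xi_2+e)\le-W^+(y_0+e_0+e)+\tfrac12\varphi(b+2e_0).$$
At $e=0$ both are equalities up to $O(h_j)$. Thus (11) gives upper bounds for both $F_i$, with matrices $\pm X$.

**Step 6. Margins.** Put $X_i=\pm X+X'$. Here $X'$ is the sum of two forms: a small inverse-tame multiple of the cell metric, and a much smaller appreciable multiple of the Euclidean metric.

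The derivative of $X\mapsto X(\mathrm{Id}\mp\mathrm{II}X)^{-1}$ is a congruence by $(\mathrm{Id}\mp\mathrm{II}X)^{-1}$. Hence the first perturbation keeps this inverse tame in the cell coordinates. The second keeps it moderate in Euclidean coordinates. Together they raise the Hessian along $\Omega'$ by at least a positive form $Y$. This form is at least $c$ times the cell metric, and it is appreciable in Euclidean units.

Let $\Sigma=\{Y\sigma\cdot\sigma\le10h\}$, with $h=cr^2$ in cell units. For small $\varepsilon$, the error in (11) is below $h/1000$. This gives (P1).

Let $\tilde B$ correspond to the ball of radius $c/100$ in $N$. A pair as in (P2) misses $\varphi$ by at most $Cr^2\le h_{j-1}$, and its shift lies in $b+cQ_{h_{j-1}}(b)$ by (9). So its midpoint occupies a piece at $j-1$, hence at $j$. That piece is within $c/4$ of $\mathcal C$, so it belongs to $\mathcal C$. Both points of the pair are therefore interior to $\Omega'$. Since $\varphi\ge-1/2$, we obtain (P2).

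It remains to return to the complement $\mathbb R^{I'}$ of $N$, and to divide values by $a$. Vectors of $\Sigma$ have cell norm $\lesssim u$, so this changes their $n$-coordinates only negligibly. The new $h$ is $\gtrsim u^4\gg h_0$. ∎

## 6. Examples

**Pursuit games.** Let the evader and the pursuer choose velocities in compact semialgebraic sets $\mathsf E$ and $\mathsf P$, such as discs, polytopes or finite sets. Let the reward be a continuous periodic function $\ell$ of their relative position. Then
$$H(x,p)=\max_{e\in\mathsf E}e\cdot p-\max_{e\in\mathsf P}e\cdot p+\ell(x),$$
and Corollary 2 gives a mean payoff in every dimension and for every ratio of speeds. For $\mathsf E=\mathsf P$ the mean payoff is $\ell$ itself. This is the periodic analogue of the nonconstant case observed numerically in [ACDG].

**The rate needs an arithmetic hypothesis.** Take $H(x,p)=w\cdot p+\ell(x)$ on $\mathbb T^2$, with $w$ of irrational slope. Let $\ell$ be smooth with all its Fourier coefficients nonzero. Then $\eta=\int\ell$.

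At $\lambda=|k\cdot w|$, with $k\ne0$, the $k$-th Fourier coefficient of $v_\lambda$ has modulus at least $|\hat\ell(k)|/7$. Slopes that are sufficiently well approximated by rationals therefore defeat any prescribed rate. For such slopes the bias equation $w\cdot Dv=\eta-\ell$ has no continuous solution. So the existence of the mean payoff extends from finite games to these differential games, while the existence of an invariant half-line does not.
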